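# Optimal Stopping with Finite Memory: Lower Bounds and a Nearly Matching Stationary Approximation for a Moving-Window Financial Derivative

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsitsiklis and Van Roy tested their approximation method on a perpetual derivative that pays the ratio of a stock price to its value $n=100$ days earlier. This paper studies how far the state of that problem can be compressed, in the Black–Scholes model with fixed variance and interest per window. A stationary exercise rule computed recursively with $B$ bits, $1\le B\le c\sqrt n$, loses at least $c/B^2$ in steady state. This holds even if the rule is shown the exact payoff and the returns entering and leaving the window. An estimate of the continuation value computed in the same way has root-mean-square error at least $c/B^{3/2}$. Conversely, an explicit finite Markov chain achieves loss $O(\varepsilon)$ with $O(\varepsilon^{-1/2}\log^2(n/\varepsilon))$ bits. It shows that both exponents are sharp when $\varepsilon=n^{-a}$, $0<a\le1$. For rules that know the date of issue, a weaker bound is proved: loss $\varepsilon$ requires a number of states superpolynomial in $\min\{n,1/\varepsilon\}$.**

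***Index Terms*—Curse of dimensionality, finite-state controllers, lower bounds, optimal stopping, path-dependent options.**

## I. INTRODUCTION

When the payoff of an option depends on a moving window of prices, the state of the associated stopping problem is the entire window. Numerical methods replace this state by a smaller set of features. In this paper, we determine how much information such features must retain for a standard test problem.

Tsitsiklis and Van Roy [14] approximate the continuation value $Q^*$ by a linear combination of basis functions. They bound the loss of the resulting stopping time by a multiple of $\|\Pi Q^*-Q^*\|_\pi$, the steady-state distance from $Q^*$ to the span of the basis. In their case study, sixteen basis functions raise the estimated value of a 100-day derivative from 1.238, under the best threshold rule tried, to 1.282. The example has since served as a benchmark [3], [4]. Their analysis does not say what it costs to make the error term, or the loss, small. Counting basis functions cannot settle this, since $Q^*$ alone is a perfect basis. We count instead the bits that must be carried from one day to the next in order to evaluate the basis.

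For stationary rules judged in steady state, as in [14], we show that loss $\varepsilon$ with a window of $n$ days requires order $\min\{\varepsilon^{-1/2},\sqrt n\}$ bits. This many bits suffice, up to a factor $\log^2(n/\varepsilon)$. Thus, until the number of states $N$ reaches $e^{c\sqrt n}$, no stationary finite-state rule has a loss of smaller order than $(\log N)^{-2}$. The error term in [14] obeys a similar bound with exponent $3/2$. These results concern memory; they do not limit the running time of a method that stores the whole window.

Earlier work on moving-window options gives upper bounds. The trees of Kao and Lyuu [9] grow exponentially with the window length. Bernhart, Tankov, and Warin [2] approximate moving averages by $d$ recursively updated Laguerre processes, with a pricing error of $O(d^{-3/8}\sqrt{\log d})$. Their bound does not cover a pure lag such as ours. Federico and Tankov [8] study exact and approximate finite-dimensional representations of problems with delay. We know of no earlier quantitative lower bound covering all finite-state approximations of such an option.

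Section II defines the model and proves the lower bounds. Section III constructs the approximating chain. Section IV treats rules that may depend on the time since issue. Section V discusses the origins of our techniques and the questions that remain.

## II. A LOWER BOUND ON MEMORY

### A. Assumptions and Main Result

Our first assumption describes the derivative. The case study of [14] has $n=100$, $\sigma_0=0.2$, and $\rho_0=0.04$.

*Assumption 1:* Constants $\sigma_0,\rho_0>0$ are fixed. For a window length $n$, set $\sigma=\sigma_0/\sqrt n$, $\rho=\rho_0/n$, and $\alpha=e^{-\rho}$. The log price $\{S_t\mid t\in\mathbb Z\}$ has $S_0=0$ and independent normal increments $\xi_t=S_t-S_{t-1}$, with mean $\rho-\sigma^2/2$ and variance $\sigma^2$. The state and payoff are
$$x_t=\big(e^{S_{t-n+i}-S_{t-n}}\big)_{i=1}^n,\qquad G(x_t)=e^{S_t-S_{t-n}}.$$

A stopping time $\tau\ge0$ earns $E[\alpha^\tau G(x_\tau)]$. All rewards at infinite times are zero. Let $J^*$ be the optimal value function, let $Q^*(x_t)=\alpha E[J^*(x_{t+1})\mid x_t]$, and let $V=E[J^*(x_0)]$. The *loss* of $\tau$ is $V-E[\alpha^\tau G(x_\tau)]$.

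We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable and use natural logarithms. The letters $c$ and $C$ denote positive constants that depend only on $\sigma_0$ and $\rho_0$ and may change from line to line.

Each day the holder observes, with unlimited precision,
$$o_t=(\xi_t,\ \xi_{t-n},\ G(x_t),\ \omega_t).$$
The $\omega_t$ are independent uniform variables, independent of prices, that permit randomization. Our second assumption limits what is remembered.

*Assumption 2:* The *summary* $m_t$ takes at most $N$ values and satisfies $m_t=f(m_{t-1},o_t)$ for a measurable $f$. The process $(m_t,\xi_t,\omega_t)$ is stationary. For each $t$, the sequence $(\xi_u,\omega_u)_{u>t}$ is independent of the history $\mathcal F_t$ generated by $(m_u,\xi_u,\omega_u)_{u\le t}$.

A *stationary rule* has the form $\tau=\min\{t\ge0\mid(m_t,o_t)\in\mathcal D\}$ for a measurable set $\mathcal D$. An *estimate* $\hat Q_t$ is a fixed measurable function of $(m_t,o_t)$.

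*Theorem 1:* There is a constant $c>0$ such that, under Assumptions 1 and 2 with $2\le N\le e^{c\sqrt n}$:

1) Every stationary rule has loss at least $c(\log N)^{-2}$.
2) Every estimate satisfies $\|\hat Q_0-Q^*(x_0)\|_2\ge c(\log N)^{-3/2}$.

Suppose a set of basis functions can be evaluated from $(m_t,o_t)$. Then Part 2) bounds $\|\Pi Q^*-Q^*\|_\pi$ from below, and Part 1) applies to the greedy stopping time for every choice of weights. The observation $o_t$ is rich enough to update moving averages and the Legendre moments used in [14], so stationary finite-precision implementations of those features are covered.

### B. Preliminaries

Exercise at *date* $t$ amounts to selecting the *index* $t-n$, whose price appears in the denominator. Our first lemma makes this precise.

Let $P^*(\cdot\mid\mathcal F_t)$ be the law under which the increments after $t$ have mean $\mu=\rho+\sigma^2/2$, with all else unchanged. Define
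$$\beta=\frac{2\mu}{\sigma^2}=1+\frac{2\rho_0}{\sigma_0^2},\qquad b_t=\max_{t-n\le s\le t}e^{S_t-S_s},\qquad M_t=\sup_{s\ge t}e^{S_t-S_s}.$$
Note that $\beta>1$ and $b_t\ge1$.

*Lemma 1:* For every stopping time $\tau\ge t$,
$$E[\alpha^{\tau-t}G(x_\tau)\mid\mathcal F_t]=E^*[e^{S_t-S_{\tau-n}}\mid\mathcal F_t].\tag{1}$$
A bounded $\mathcal F_\tau$-measurable factor may be inserted on both sides. For $y>0$ we have $P^*(M_t>y\mid\mathcal F_t)\le y^{-\beta}$, and for bounded stopping times $\nu\ge t$,
$$E^*\Big[\big(\sup_{s\ge\nu}e^{S_t-S_s}-y\big)^+\,\Big|\,\mathcal F_\nu\Big]\le\frac{e^{\beta(S_t-S_\nu)}y^{1-\beta}}{\beta-1}.\tag{2}$$
Finally,
$$b_t\le J^*(x_t)\le Cb_t.\tag{3}$$

*Proof:* The likelihood ratio of $P^*$ to $P$ over $(t,u]$ is $\alpha^{u-t}e^{S_u-S_t}$. Summing over the events $\{\tau=u\}$ gives (1).

The process $e^{-\beta S_u}$ is a $P^*$-martingale, so the maximal inequality gives the tail bound. Applying that bound at time $\nu$ and integrating gives (2).

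The holder can select any index in the current window, which gives the first inequality in (3). No reward on the right of (1) exceeds $\max\{b_t,M_t\}$, which gives the second. □

We regard $S$ as a Brownian motion with drift, sampled at integer times. For a standard Brownian motion $W$ and the standard normal distribution function $\Psi$, the reflection formula reads
$$p(y,\lambda):=P(W_u-\lambda u>-y\text{ for all }u\le1)=\Psi(y-\lambda)-e^{2\lambda y}\Psi(-y-\lambda).$$
This expression vanishes at $y=0$ and has a positive derivative there. Hence, for $\lambda$ in a fixed bounded set,
$$cy\le p(y,\lambda)\le Cy,\qquad 0<y\le1.\tag{4}$$

The next lemma shows that delay is costly when the prices in the window rise steeply after an early minimum.

*Lemma 2:* There is a constant $K\ge3$ with the following property. Let $k\le n/2$, $0<\delta\le1$, and $a=\min_{t-n\le s\le t}S_s$. On the event that
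$$S_{t-n+i}-a\ge\delta+K(i-k)/n\qquad\text{for all }k<i\le n,$$
every stopping time $\tau\ge t$ satisfies
$$E[\alpha^{\tau-t}G(x_\tau)\mid\mathcal F_t]\le b_t\Big(1-\frac\delta4P^*(\tau>t+k\mid\mathcal F_t)+\frac kn\Big).$$

*Proof:* Condition on $\mathcal F_t$, and write $u=\tau-t$ and $b=b_t$. The case $i=n$ of the hypothesis gives $b\ge e^{K/2}\ge4$. We claim that
$$\frac{e^{S_t-S_{\tau-n}}}{b}\le1-\frac\delta4\mathbf 1_{\{u>k\}}-\frac{(u\wedge n)-k}{4n}+\frac{(M_t-b/2)^+}{b}\mathbf 1_{\{u>n\}}.\tag{5}$$
For $u\le k$, the left side is at most one. For $k<u\le n$, use the hypothesis and $e^{-z}\le1-z/4$ on $[0,2]$. For $u>n$, the reward is at most $M_t$, and the first three terms on the right sum to at least $1/2$.

To bound the last term, let $X_i=e^{\beta(S_t-S_{t+i})}$. Let $\nu$ be the smallest of $u$, $n$, and the first $i$ with $X_i\ge2$. The event $\{u>n\}$ is contained in $F=\{X_\nu\ge2\}\cup\{\nu=n\}$. For $i<\nu$ we have $e^{S_t-S_{t+i}}<2\le b/2$. Applying (2) at time $t+\nu$ therefore yields
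$$E^*[(M_t-b/2)^+;\,u>n]\le Cb^{1-\beta}E^*[X_\nu;F].$$
Since $x\le2(x-1)^2$ for $x\ge2$,
$$E^*[X_\nu;F]\le2E^*[(X_\nu-1)^2]+2P^*(\nu=n).$$
Orthogonality of martingale increments gives $E^*[(X_\nu-1)^2]\le4(e^{\beta^2\sigma^2}-1)E^*[\nu]$. Both terms above are thus at most $CE^*[u\wedge n]/n$.

It follows that the last term of (5) has expectation at most $Ce^{-\beta K/2}E^*[u\wedge n]/n$. For large $K$, this is at most $E^*[u\wedge n]/(4n)$. Taking expectations in (5) and using (1) completes the proof. □

The last lemma states that a small memory cannot help to predict many fair signs, even when each sign is revealed after it is guessed.

*Lemma 3:* Let $z_1,\dots,z_\ell$ be independent fair signs, independent of a random element $\mathcal W$. Let $\mathcal R\subset\{1,\dots,\ell\}$ be determined by $\mathcal W$, and put $R=E|\mathcal R|$. Let $m_0$ be any random variable with at most $N$ values, where $\log N\le R/8$. Suppose each guess $\hat z_j\in\{-1,1\}$ is a function of $(m_0,\mathcal W,z_1,\dots,z_{j-1})$. Then the expected number of $j\in\mathcal R$ with $\hat z_j\ne z_j$ is at least $R/4$.

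*Proof:* Condition on $\mathcal W$ and substitute a fixed value for $m_0$ in the guesses. Then $\sum_{j\in\mathcal R}z_j\hat z_j$ is a sum of $|\mathcal R|$ independent fair signs. By the sub-Gaussian maximal inequality, the maximum of these $N$ sums has expectation at most $\sqrt{2|\mathcal R|\log N}$. By Jensen's inequality, the expected number of errors is at least $(R-\sqrt{2R\log N})/2\ge R/4$. □

### C. Proof of Theorem 1

We hide signs in the order of adjacent pieces of the price path, in places where the sign determines when to exercise. Fix an integer $k\ge1$ and put $\delta=\sigma\sqrt k=\sigma_0\sqrt{k/n}$. We take $k/n$ below a small constant, so that
$$4Kk/n\le\delta\le1.\tag{6}$$

*Marked blocks.* Say that a segment $[s,s+k]$ has *type* $v$ if
$$|S_{s+i}-S_s-v\delta i/k|\le\delta\qquad\text{for }0\le i\le k.$$
After rescaling, this is implied by a Brownian motion with bounded drift staying in a fixed tube. Each fixed type therefore has probability bounded below, uniformly in $k$ and $n$.

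Let $\ell=\lfloor n/(4k)\rfloor$. For $j\le\ell$, block $j$ runs from $s_j=-n+4k(j-1)$ to $e_j=s_j+4k\le0$ and consists of four segments. Call it *marked* with sign $z_j=+1$ if their types are $(20,10,30,-20)$, and with sign $z_j=-1$ if their types are $(20,10,-20,30)$. In a marked block, $(S-S_{s_j})/\delta$ obeys the following bounds.

| Location | $z_j=+1$ | $z_j=-1$ |
|---|---|---|
| End of segment 1 | in $[19,21]$ | in $[19,21]$ |
| Throughout segment 2 | $\ge18$ | $\ge18$ |
| Throughout segments 3 and 4 | $\ge27$ | $\ge6$ |
| End of segment 3 | $\ge57$ | $\le13$ |
| End of segment 4 | $\ge36$ | $\ge36$ |

Give the unmarked blocks independent fair signs. Let $\mathcal W$ consist of all the $\omega_t$ and the path obtained by interchanging the increments of segments 3 and 4 in every marked block of sign $-1$. Interchanging two segments preserves the law of the increments. Hence the $z_j$ are independent fair signs, independent of $\mathcal W$.

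*Critical blocks.* Let $t_j=s_j+k+n\ge1$. Call block $j$ *critical* if it is marked and
$$S_s-S_{e_j}\ge K(s-e_j)/n-\delta\qquad\text{for }e_j\le s\le t_j.\tag{7}$$
This event belongs to $\mathcal F_{t_j}$.

It is also determined by $\mathcal W$. Indeed, changing a sign alters $S$ only inside segments 3 and 4 of that block, so only later marked blocks could affect (7). In those two segments, under either sign, $S$ exceeds its value at the start of the block by at least $6\delta$. By (6), inequality (7) at the start of that block implies (7) throughout the two segments.

Let $\mathcal R$ be the set of critical blocks and let $R=E|\mathcal R|$. Independence of increments and (4) give
$$R/\ell\ge c\sqrt{k/n},\qquad R\ge c\sqrt{n/k}.\tag{8}$$
Choose $k=\lfloor c_1n/(\log N)^2\rfloor$ for a small constant $c_1$. In the range of the theorem, $k\ge1$, the ratio $k/n$ is as small as required, and $\log N\le R/8$. Moreover, $\delta\ge c/\log N$.

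The observations $o_1,\dots,o_{t_j+k}$ involve only prices at times $s\ge0$ and $s\le s_j+2k$. Consequently, for $1\le u\le t_j+k$, the pair $(m_u,o_u)$ is a function of $(m_0,\mathcal W,z_1,\dots,z_{j-1})$. Lemma 3 applies to any guess based on these pairs.

*Part 1).* Let $\tau_j=\min\{u\ge t_j\mid(m_u,o_u)\in\mathcal D\}$ and define the regret
$$\Gamma_j=J^*(x_{t_j})-E[\alpha^{\tau_j-t_j}G(x_{\tau_j})\mid\mathcal F_{t_j}]\ge0.$$
By stationarity, $E[\Gamma_j]$ equals the loss for every $j$. Guess $\hat z_j=+1$ if $\tau_j\le t_j+k$, and $\hat z_j=-1$ otherwise. We claim that, if block $j$ is critical,
$$\Gamma_j\ge\frac\delta4P^*(\hat z_j\ne z_j\mid\mathcal F_{t_j})-\frac kn.\tag{9}$$

Suppose first that $z_j=+1$. The table, (6), and (7) verify the hypothesis of Lemma 2 at $t_j$. Then (9) follows from (3), since $b_{t_j}\ge1$ and $\Gamma_j\ge0$.

Suppose next that $z_j=-1$. Whenever $\tau_j\le t_j+k$, postpone exercise to $t_j+2k$. This selects the end of segment 3. Its log price is at least $5\delta$ below that of the original index, and it is below $S_{t_j}$ by (7). The reward in (1) increases by at least $1-e^{-5\delta}\ge\delta/4$, which proves (9).

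Given $\mathcal F_{t_j}$, the guess depends on only $k$ further days. The total variation distance between $P$ and $P^*$ over those days is at most $\sigma\sqrt k=\delta$. Summing (9) over critical blocks and using Lemma 3 and (8), we obtain
$$\text{loss}\ \ge\ \frac R\ell\Big(\frac\delta{16}-C\delta^2\Big)\ \ge\ c\delta^2\ \ge\ \frac c{(\log N)^2}.$$

*Part 2).* The quantity $y_j=e^{S_{t_j}-S_{s_j}}$ is determined by $\mathcal W$. Suppose block $j$ is critical, so that $y_j\ge e^{35\delta}$. If $z_j=+1$, Lemma 2 gives
$$Q^*(x_{t_j})\le y_je^{-18\delta}(1+k/n)\le y_je^{-17\delta}.$$
If $z_j=-1$, selecting the end of segment 3 gives $Q^*(x_{t_j})\ge y_je^{-13\delta}$.

Guess $+1$ exactly when $\hat Q_{t_j}\le y_je^{-15\delta}$. A wrong guess at a critical block forces $|\hat Q_{t_j}-Q^*(x_{t_j})|\ge2\delta$. Stationarity, Lemma 3, and (8) now give
$$\|\hat Q_0-Q^*(x_0)\|_2^2\ge\delta^2R/\ell\ge c\delta^3\ge c(\log N)^{-3}.\qquad\square$$

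## III. A FINITE-STATE APPROXIMATION

We now show that the exponents in Theorem 1 cannot be improved. The summary keeps at most one candidate index from each block of about $\varepsilon n$ days. Typically only order $\varepsilon^{-1/2}$ candidates survive at any time. Prices fluctuate by order $\sqrt\varepsilon$ within a block, but the loss turns out to be only $O(\varepsilon)$.

### A. The Construction

Fix $0<\varepsilon\le1/2$ and let
$$k=\lceil\varepsilon n\rceil,\qquad\Lambda=\log(n/\varepsilon),\qquad\eta=\varepsilon/n^2.$$
Round each increment up to $\bar\xi_t=\eta\lceil\xi_t/\eta\rceil$. Let $\bar S$ have these increments, with $\bar S_{-n}=S_{-n}$. A counter modulo $k$ divides the integers into blocks of $k$ consecutive indices.

An index $s\in[t-n,t]$ is a *candidate at time $t$* if it is the last minimizer of $\bar S$ between the start of its block and $t$. Record each candidate by its *age* $t-s$ and its *height* $\bar S_t-\bar S_s$. The list of candidates is updated on day $t$ by three steps.

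1) Add $1$ to each age and $\bar\xi_t$ to each height.
2) Delete entries with age above $n$ or height at most zero.
3) If no entry from the current block remains, append $(0,0)$.

To make the state space finite, we add a fourth step. Let $H=C_1\Lambda$ and $L=\lceil C_1\Lambda\sqrt{n/k}\rceil$, for a large constant $C_1$.

4) Delete entries with height above $H$, and keep only the youngest $L$ entries.

Let $m_t$ consist of the counter and this truncated list. It is a finite Markov chain driven by $\xi_t$ alone. Take a stationary version, which satisfies Assumption 2. Its counter is independent of prices, being determined by its value at any earlier time.

Set $\bar G(m)=e^{y-\eta n}$ if the list contains an entry $(n,y)$, and $\bar G(m)=0$ otherwise. Entries always record true increments of $\bar S$. Thus $\bar G(m_t)\le G(x_t)$, and $\bar G(m_t)\ge e^{-\varepsilon}G(x_t)$ whenever an entry of age $n$ is present.

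Let $\bar J$, $\bar Q$, and $\bar\tau$ be the value function, continuation value, and optimal stationary rule for the finite problem with payoff $\bar G$ and discount factor $\alpha$.

*Theorem 2:* Under Assumption 1, for every $n\ge1$ and $0<\varepsilon\le1/2$:

1) The number of states satisfies $\log N\le C\min\{\varepsilon^{-1/2},\sqrt n\}\Lambda^2$.
2) We have $V-C\varepsilon\le E[\bar J(m_0)]\le E[\alpha^{\bar\tau}G(x_{\bar\tau})]\le V$.
3) We have $\|\bar Q(m_0)-Q^*(x_0)\|_2\le\varepsilon^{3/4}e^{C\sqrt\Lambda}$.

In particular, let $\varepsilon=n^{-a}$ with $0<a\le1$ fixed, and let $n\to\infty$. By Theorems 1 and 2, the least number of bits with which a stationary rule attains loss $\varepsilon$ is $\varepsilon^{-1/2+o(1)}$. The same holds for estimating $Q^*$ with error $\varepsilon^{3/4}$.

### B. Preliminaries

We first show that truncation rarely matters. Let $O_t$ be the event that, at some time in $[t-2n,t]$, there are more than $L$ candidates or some candidate has height above $H$.

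*Lemma 4:* For $C_1$ large enough, $P(O_t)\le C(\varepsilon/n)^4$. Outside $O_t$, if $t-n$ is a candidate at time $t$, then it appears in $m_t$.

*Proof:* Fix a time $t$. Rounding adds at most $\eta n\le1$ to a height. Doob's inequality for $e^{S_t-S_{t-i}}$, $0\le i\le n$, shows that some height exceeds $H$ with probability at most $Ce^{-H}$.

The age of each candidate is a strict record time of the walk $i\mapsto\bar S_t-\bar S_{t-i}$, counting $0$ as a record time. Let $i_1=0$, and let $i_{j+1}$ be the first record time after $i_j+k$. The intervals $[i_j,i_j+k]$ cover all record times. Each corresponds to indices in at most two blocks, and hence to at most two candidates.

Starting from $i_j$, the walk falls by at least $\sigma\sqrt k$ over $k$ steps with probability at least $c$. By (4), it then rises by less than $\sigma\sqrt k$ throughout the next $n$ steps with probability at least $c\sqrt{k/n}$. In both estimates, rounding is absorbed into an extra drift of $1/n$ per step. If both events occur, then $i_{j+1}>n$.

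There are therefore more than $L$ candidates with probability at most $(1-c\sqrt{k/n})^{\lfloor L/2\rfloor}\le Ce^{-cC_1\Lambda}$. A union bound over $2n+1$ times proves the first assertion.

For the second, let $s>t-2n$ be the start of the block containing $t-n$. Both the full and the truncated list create the entry for $s$ at time $s$. Steps 1)–3) treat entries with index at least $s$ without reference to older entries. Outside $O_t$, Step 4) removes none of them. By induction, the two lists agree on these entries through time $t$. □

The next lemma shows that a holder who commits to a block in time can do about as well as any index in that block. Randomized stopping times may use auxiliary variables independent of everything else.

*Lemma 5:* There is a random variable $Z\ge0$, with $\|Z\|_2\le C\varepsilon$, for which the following holds. Let $\kappa\ge-n$ be a random block start, possibly infinite, such that $\kappa+n$ is a randomized stopping time. Let $\theta$ be any random index in $[\kappa,\kappa+n]$, with $\theta=\infty$ if $\kappa=\infty$. Then
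$$\bar J(m_0)\ge e^{-\varepsilon}E^*[e^{S_0-S_\theta}\mid\mathcal F_0]-Z.$$

*Proof:* Let $\theta'$ be the smallest $s\ge\kappa$ that is the last minimizer of $\bar S$ on $[\kappa,s+n]$. Under $P^*$, $\bar S$ tends to infinity, so $\theta'$ is finite whenever $\kappa$ is. The time $\tau=\theta'+n$ is a randomized stopping time, and $\theta'$ is a candidate at time $\tau$. By Lemma 4,
$$\bar J(m_0)\ge e^{-\varepsilon}E[\alpha^\tau G(x_\tau)\mid\mathcal F_0]-\sum_{t\ge0}\alpha^tE[G(x_t)\mathbf 1_{O_t}\mid\mathcal F_0].$$
Furthermore, $S_{\theta'}\le\bar S_{\theta'}\le\bar S_\theta\le S_\theta+\eta(\theta+n)$, so
$$e^{-S_{\theta'}}\ge e^{-S_\theta}-\eta\sum_{t\ge0}te^{-S_{t-n}}.$$
By (1), the assertion holds with
$$Z=\sum_{t\ge0}\alpha^tE\big[G(x_t)(\mathbf 1_{O_t}+\eta t)\mid\mathcal F_0\big].$$
Since $\|G(x_t)\|_4\le C$ and $(1-\alpha)^{-1}\le Cn$, we have $\|Z\|_2\le CnP(O_0)^{1/4}+C\eta n^2\le C\varepsilon$. □

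Committing in time means deciding up to $k-1$ days early. Our final lemma shows that this costs only order $(k-1)/n$.

Let $X$ be a random walk with $X_0=0$ and normal increments of mean $\mu$ and variance $\sigma^2$. Let $\mathcal V(h)$ be the supremum of $E[e^{-X_\theta}]$ over $\theta\ge0$ such that $\theta+h$ is a randomized stopping time for $X$. Applying (1) at time $-n$ gives
$$V=\alpha^{-n}\mathcal V(n).\tag{10}$$

*Lemma 6:* For $0\le j<n$, we have $\mathcal V(n-j)\ge\mathcal V(n)-Cj/n$.

*Proof:* We simulate the longer view by inserting fictitious days. Choose $U$ uniformly from $\{0,\dots,n-1\}$, and call position $i$ fictitious if $(i+U)\bmod n<j$. Build a walk $X'$ with fresh independent increments, of the same law, at fictitious positions. At the other positions use the increments of $X$, in order. Then $X'$ has the law of $X$ and is independent of $U$.

Let $\theta'+n$ be a stopping time for $X'$, with $\theta'\ge0$ and with independent randomization. Let $r(i)$ count the real positions in $\{1,\dots,i\}$, and put $\theta=r(\theta')$. Since $r(i+n)=r(i)+n-j$, the time $\theta+n-j$ is a randomized stopping time for $X$.

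Given $X'$ and a finite $\theta'$, each position is real with probability $1-j/n$. The conditional mean of $X_\theta$ is therefore $(1-j/n)X'_{\theta'}$. Let $M=\sup_ie^{-X'_i}$. Jensen's inequality and $e^z\ge1+z$ give
$$E[e^{-X_\theta}]\ge E\big[e^{-(1-j/n)X'_{\theta'}}\big]\ge E[e^{-X'_{\theta'}}]-\frac jnE[M\log M].$$
The last expectation is at most $C$, by the tail bound in Lemma 1. Take the supremum over $\theta'$. □

### C. Proof of Theorem 2

The counter has $k$ values. Each of the $L$ list positions has at most $1+(n+1)(1+H/\eta)$ values. Hence $\log N\le CL\Lambda$, which gives Part 1).

In Part 2), only the first inequality needs proof. Let $s$ be the first block start with $s\ge-n$. Apply a nearly optimal strategy for $\mathcal V(n-k+1)$ to the walk $S_{s+i}-S_s$. Let $\theta\ge s$ be the index selected, and let $\kappa$ be the start of its block. The index $\theta$ is known by time $\theta+n-k+1\le\kappa+n$, so Lemma 5 applies.

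Take expectations in that lemma and extend the change of measure back to time $-n$. This introduces the factor $\alpha^{-n}$, as in (10). Each of the at most $k-1$ increments between $-n$ and $s$ contributes a factor $E^*[e^{-\xi}]=\alpha$. We obtain
$$E[\bar J(m_0)]\ge e^{-\varepsilon}\alpha^{-n}\alpha^{k-1}\mathcal V(n-k+1)-C\varepsilon.$$
Since $k-1<\varepsilon n$ and $V\le C$, Part 2) follows from Lemma 6 and (10).

For Part 3), let $\Delta=J^*(x_0)-\bar J(m_0)$. Then $0\le\Delta\le J^*(x_0)$ and $E[\Delta]\le C\varepsilon$. We also need a pointwise bound. Let $\tau^*$ be an optimal stopping time, which exists by [14, Theorem 1]. Apply Lemma 5 with $\theta=\kappa$ equal to the first block start at or after $\tau^*-n$.

Let $w_t=\max_{0\le i<k}|S_{t-n+i}-S_{t-n}|$. For $w=C\sqrt{\varepsilon\Lambda}$ with $C$ large, the Gaussian maximal inequality gives $P(w_t>w)\le C(\varepsilon/n)^4$. Also,
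$$e^{-S_\kappa}\ge e^{-S_{\tau^*-n}}\big(1-w-\mathbf 1_{\{w_{\tau^*}>w\}}\big).$$
Using (1), and summing over the exceptional events as in Lemma 5, we find
$$\Delta\le(\varepsilon+w)J^*(x_0)+Z',\qquad\|Z'\|_2\le C\varepsilon.$$

By (3) and the Gaussian tail of $\log b_0$, there is $A=e^{C\sqrt\Lambda}$ such that $\|J^*(x_0)\mathbf 1_{\{J^*(x_0)>A\}}\|_2\le C\varepsilon$. Thus $\Delta\le(\varepsilon+w)A+Z''$ with $\|Z''\|_2\le C\varepsilon$. Multiplying by $\Delta$ and taking expectations gives
$$\|\Delta\|_2^2\le C\varepsilon(\varepsilon+w)A+C\varepsilon\|\Delta\|_2.$$
Hence $\|\Delta\|_2\le\varepsilon^{3/4}e^{C\sqrt\Lambda}$. Finally,
$$Q^*(x_0)-\bar Q(m_0)=\alpha E[J^*(x_1)-\bar J(m_1)\mid\mathcal F_0],$$
and the norm of the right side is at most $\|\Delta\|_2$. □

## IV. ON THE ROLE OF THE ISSUE DATE

### A. Main Result

The proof of Theorem 1 restarts a stationary rule at many dates. A rule that knows the time since issue escapes that argument. We now show that it still needs more than polynomially many states. We drop stationarity and allow unlimited memory after time $0$. As before, future increments and randomization are independent of the history $\mathcal F_t$.

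*Theorem 3:* Let Assumption 1 hold, and let $m_0$ be $\mathcal F_0$-measurable with at most $N$ values. Suppose $\tau$ has loss at most $\varepsilon$, and each event $\{\tau\le t\}$ is determined by $(m_0,o_0,\dots,o_t)$. If $\Lambda_0=\log\min\{n,1/\varepsilon\}\ge C$, then
$$\log N\ge c\,\frac{\Lambda_0^2}{(\log\Lambda_0)^2}.$$

### B. Proof of Theorem 3

We construct a past with many dips. For each dip, there is a future in which the holder must locate its bottom very accurately.

Let $\ell$ be a sufficiently large integer, and set
$$T=\ell\log^2\ell,\quad k=\Big\lfloor\frac n{6\ell}\Big\rfloor,\quad\delta=\ell^{-1/2},\quad w=\frac\delta{2\ell},\quad h=4\log\ell,\quad\gamma=e^{-c_0T}.$$
The small constant $c_0$ is chosen below, and $\gamma\le w/2$ for large $\ell$. It suffices to prove $\log N\ge c\ell T$ whenever $\Lambda_0\ge C_0T$, for a large constant $C_0\ge4c_0$. The theorem then follows by taking the largest such $\ell$.

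Since $n\ge\gamma^{-4}$, the Brownian interpolation of $S$ oscillates by more than $\gamma$ within one of $n$ given days with probability at most
$$Cne^{-c\gamma^2n}\le C\gamma.\tag{11}$$

Define the constant $q>0$ by $e^{4q}=E^*[\max\{1,e^{S_t-S_{t+n}}\}\mid\mathcal F_t]$. From any state at time $t$, the holder can wait $n$ days and then select the better of the indices $t$ and $t+n$. Hence $J^*\ge e^{4q}$ everywhere.

*The past.* Starting at $-n$, lay out $\ell$ blocks, each made of three segments of length $k$. Let $A$ be the event that $S-S_{-n}$ has the following properties.

1) Every segment ends in $[-\delta/2,\delta/2]$.
2) The minimum over the middle segment of block $j$ lies in $[a_j,a_j+w]$, where $a_j=-2\delta+2(j-1)w$.
3) Outside the middle segments, the path stays above $-\delta$ until time $0$.
4) Its value at time $0$ lies in $[q,2q]$.

Each segment has variance of order $\delta^2$. The joint density of the minimum and endpoint of Brownian motion is continuous and positive on the relevant ranges. It follows that each outer segment meets its conditions with conditional probability at least $c$. A middle segment ends correctly, with continuous minimum in $[a_j,a_j+w/2]$, with conditional probability at least $cw/\delta$. The final stretch has conditional probability at least $c\delta$. Using (11) to pass to discrete minima, we get $P(A)\ge e^{-C\ell\log\ell}$.

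*The futures.* Let $t_j=3k(j-1)+k$, so that $t_j-n$ begins the middle segment of block $j$. Let $B_j$ be the event that
$$|S_t|\le q/2\ \ (0\le t\le t_j-k),\qquad S_t\ge-q\ \ (t_j-k<t\le t_j),\qquad S_{t_j}\ge h.$$
This event is independent of $\mathcal F_0$. Its first condition has probability at least $c$. The last $k$ increments sum to at least $h+q/2$ with probability at least $e^{-Ch^2\ell}$. Given such a sum, the bridge avoids falling by $q/2$ with probability at least $1/2$. Hence $P(B_j)\ge e^{-CT}$.

In *experiment $j$*, draw the future conditioned on $B_j$ up to $t_j$, and from $P^*$ thereafter. Declare success if $t_j\le\tau\le t_j+k$ and $S_{\tau-n}$ is within $\gamma$ of the minimum over the middle segment of block $j$. Let $p_j$ be the probability of failure given $A$.

*Failure is costly.* Work on $A\cap B_j$. At dates $t\le t_j-k$, we have $G\le e^{5q/2+2\delta}\le e^{3q}$, so $J^*-G\ge q$. At dates $t_j-k<t<t_j$, the window contains a log price at least $w$ below $S_{t-n}$, so $J^*-G\ge w/2$. Stopping before $t_j$ thus forfeits at least $\gamma$.

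Now condition on $\mathcal F_t$ at $t=t_j$, and suppose $\tau\ge t$. The window minimum lies in the middle segment of block $j$, and $b=b_t\ge e^h$. A failure with $\tau\le t+k$ has reward at most $be^{-\gamma}$ in (1). If $\tau>t+k$, the reward is at most $be^{-w}+(M_t-b/2)^+$.

Let $F$ be the event that $S_{t+i}<S_t-h/2$ for some $i\le k$. The Gaussian maximal inequality gives $P^*(F)\le e^{-cT}$. The tail bound on $M_t$ then gives
$$E^*[M_t;F]\le CP^*(F)^{1-1/\beta}\le\gamma^2,$$
provided $c_0$ is small enough. Outside $F$, (2) gives
$$E^*[(M_t-b/2)^+\mid\mathcal F_{t+k}]\le Cbe^{-\beta h/2}\le Cb\ell^{-2}\le bw/4.$$
Since $J^*(x_t)\ge b\ge1$, the conditional regret at $t_j$ is at least $(\gamma/4)P^*(\text{failure}\mid\mathcal F_{t_j})-\gamma^2$.

The process $\alpha^tJ^*(x_t)$ is a supermartingale. Stopping it at $\tau\wedge t_j$ and combining the two cases, we obtain
$$\varepsilon\ge\alpha^nP(A)P(B_j)\big(\gamma p_j/4-\gamma^2\big).$$
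For $C_0$ large, this implies $p_j\le8\gamma\le1/(2\ell)$.

Run all $\ell$ experiments with a common past and independent futures. With probability at least $P(A)/2$, the event $A$ occurs and every experiment succeeds.

*Counting.* Substitute fixed values for $m_0$ and for $y=S_0-S_{-n}$ in the rule. Fix also the $\ell$ futures, $\xi_0$, $\xi_{-n}$, and $\omega_0$. The index $\theta_j$ selected in experiment $j$ is then a stopping time for the walk on $[-n,-n+3k\ell]$, taken to be infinite beyond that interval.

On $A$, success implies that $\theta_j$ lies in the middle segment of block $j$ and that
$$S_{\theta_j+i}\ge S_{\theta_j}-\gamma\qquad\text{for }1\le i\le k.$$
This pair of conditions is decided by the end of block $j$. By the strong Markov property, (4), and (11), its probability given the earlier blocks is at most $C\gamma\sqrt\ell$. The conditions hold for all $j$ with probability at most $(C\gamma\sqrt\ell)^\ell$.

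The true value of $y$ contains at least $n/2-1$ further independent increments. Its conditional density, given the walk and the other fixed random inputs, is therefore at most $C$. Integrating over $y\in[q,2q]$ and summing over the $N$ values of $m_0$ gives
$$P(A)/2\le CN(C\gamma\sqrt\ell)^\ell.$$
Thus $\log N\ge c_0\ell T-C\ell\log\ell\ge c\ell T$, as required. □

## V. CONCLUSION

For the derivative of [14], we have determined the memory required by stationary exercise rules, up to a factor $\log^2(n/\varepsilon)$. No choice of basis functions or weights avoids the lower bound. The same argument limits the approximation error on which the guarantees of [14] depend.

Several ingredients have earlier sources. The change of measure in (1) is the familiar change of numeraire, used for the Russian option by Shepp and Shiryaev [13]. It turns the case study into a problem of stopping with foresight, related to those of Bayraktar and Zhou [1] and Ernst, Rogers, and Zhou [7]. The idea of exercising only when the best price is about to leave the window appears in [7]. Recursively updated summaries are the finite-state controllers, or agent states, of partially observed control; see [6] and [11].

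Keeping a list of suffix minima is a standard way to maintain a sliding-window minimum, and worst-case space bounds for that task appear in [5] and [12]. Those bounds concern computing the minimum of adversarial data. Ours concern expected reward under Gaussian returns. Lemma 3 is a version of the indexing argument from one-way communication complexity [10].

Two limitations remain. Our constants are not optimized and give no useful numerical bound at $n=100$. Also, when the issue date is known, a wide gap separates Theorem 3 from Theorem 2, and we do not know the correct order of the memory in that setting.
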